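# The worst-case type I error of PALMRT and of residual permutation tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Guan's permutation-augmented regression test, PALMRT, has type I error below $2\alpha$ for every fixed design and all exchangeable noise. We determine how far this bound can be improved, and when the classical permutation tests share it. We consider linear models with an intercept.

With infinitely many permutations, the null laws of the PALMRT p-value and their weak limits are exactly the laws dominated by the uniform in convex order. When ties are broken by a fair coin, this gives the exact worst-case size for every $\alpha<1/2$ and every number $B$ of permutations. It is about $0.080$ for $\alpha=0.05$ and $B=2000$, and tends to $2\alpha$ as $B\to\infty$.

For the tests of Freedman and Lane, Kennedy, and ter Braak, we prove the finite-sample bound $2\alpha+C(nh^2)^{1/8}$ under exchangeability alone, where $h$ is the maximal leverage. The constant 2 and the threshold $h\asymp n^{-1/2}$ are both sharp. Above the threshold, there are designs with one covariate on which all three tests reject a true null with probability tending to one. The main lower bounds are limits as $n\to\infty$, and use i.i.d. noise from one symmetric, very heavy-tailed density.

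## 1 Introduction

We test $H_0:\beta=0$ in the fixed-design model

$$y=x\beta+Z\theta+\varepsilon\in\mathbb R^n,\qquad n\ge4 .$$

The columns of $Z$ are the intercept $\mathbf 1$ and $p$ covariates, and $x$ lies outside their span. All upper bounds below require only the following condition on the noise.

**Assumption 1.1.** The law of $\varepsilon$ is invariant under permutations of its coordinates.

The classical permutation tests for this problem permute $x$ (PERMtest; Draper and Stoneman, 1966), the reduced-model residuals (FLtest and Kennedy-test; Freedman and Lane, 1983; Kennedy, 1995), or the full-model residuals (Braak-test; ter Braak, 1992). We call the last three the *residual tests*. They are usually justified by limit theorems that need regularity conditions on the noise (Anderson and Robinson, 2001; Toulis, 2019). Lei and Bickel (2021) and Wen, Wang and Wang (2022) obtained finite-sample validity by using special groups of permutations.

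Guan (2023) introduced PALMRT, which samples permutations uniformly, and proved that its size is below $2\alpha$. In that paper's simulations its size stays near or below $\alpha$. The paper also gives a numerical example in which FLtest exceeds the level $0.001$ more than tenfold, and records that no worst-case guarantee is known for any of the four classical tests.

Li, Zhou and Zhang (2026, Proposition 2) showed that the factor 2 is needed for a grouped variant of PALMRT with an inner-product statistic. Their example chooses the subgroup and the level along with the design. It does not determine the size of the original test, which uses F-statistics and samples from all permutations.

In this paper we compute the worst case for all five random permutation tests. Fix $\alpha<1/2$ and a number $B$ of permutations with $k=\lfloor\alpha(B+1)\rfloor\ge1$. Put $G(d)=\mathbb P\{\mathrm{Bin}(B,d)\le k-1\}$ and

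$$s_{\rm P}=\max_{0\le a\le1}\Big\{aG(a/2)+\int_a^1G\Big\},\qquad s_{\rm R}=2\int_0^{1/2}G. \tag{1}$$

The function $G$ is strictly decreasing and $\int_0^1G=k/(B+1)$, so $s_{\rm P}<s_{\rm R}<2\alpha$. By the law of large numbers, both constants tend to $2\alpha$ as $B\to\infty$. Table 1 summarizes the results.

**Table 1.** Limit as $n\to\infty$ of the largest size over all exchangeable noise and all designs with maximal leverage at most $h_n$, where $nh_n\to\infty$.

| Method | $\sqrt n\,h_n\to0$ | $\sqrt n\,h_n\to\infty$ |
|---|---|---|
| PERMtest | $1$ | $1$ |
| FLtest, Kennedy-test, Braak-test | $s_{\rm R}$ | $1$ |
| PALMRT, ties broken by a fair coin | $s_{\rm P}$ | $s_{\rm P}$ |

Thus the factor 2 in Guan's theorem cannot be reduced uniformly in $B$, even on nearly balanced designs. Below leverage $n^{-1/2}$, the residual tests have the same guarantee up to a vanishing term. Above it, they have none.

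## 2 Random permutation tests and a separating example

### 2.1 Construction of the tests

Write $v_\pi=(v_{\pi(1)},\dots,v_{\pi(n)})^\top$, and let $H^{*}$ be the projection onto the columns listed in $*$. Set

$$u=\frac{(I-H^z)x}{\|(I-H^z)x\|},\qquad r=(I-H^z)y,\qquad r^\circ=(I-H^{xz})y,\qquad h=\max_iH^{xz}_{ii}.$$

Each test draws independent uniform permutations $\pi_1,\dots,\pi_B$ and gives each a score $\omega_b\in[0,1]$. It rejects when $(1+\sum_b\omega_b)/(B+1)\le\alpha$.

PALMRT gives $\pi$ the score 1 if

$$\|(I-H^{x_\pi zz_\pi})y\|<\|(I-H^{xzz_\pi})y\|,$$

and 0 if the reverse strict inequality holds. Guan's algorithm scores a tie as $1/2$, which we call the *half rule*. The *coin rule* scores it by an independent fair coin.

The classical tests use the score $1\{\rho_\pi\ge\rho\}$. Here $\rho=|u^\top r|/\|r\|$ is the absolute partial correlation, an increasing function of the F-statistic. With the convention $0/0=0$, the permuted statistics are

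$$\rho^{\rm FL}_\pi=\frac{|u^\top r_\pi|}{\|(I-H^z)r_\pi\|},\qquad \rho^{\rm Kennedy}_\pi=\frac{|u^\top r_\pi|}{\|r\|},$$

$$\rho^{\rm Braak}_\pi=\frac{|u^\top r^\circ_\pi|}{\|(I-H^z)r^\circ_\pi\|},\qquad \rho^{\rm PERM}_\pi=\frac{|x_\pi^\top r|}{\|(I-H^z)x_\pi\|\,\|r\|}.$$

The *ideal p-value* $D=\mathbb E[\omega_1\mid y]$ is the limit of the p-value as $B\to\infty$. It is the same under both tie rules. Whenever the scores are binary,

$$\mathbb P(\text{reject})=\mathbb E\,G(D). \tag{2}$$

Under $H_0$ we may replace $y$ by any nonzero multiple of $\varepsilon$. We will often use that, for $f,f',g,g'\perp\mathbf 1$ and uniform $\pi$,

$$\mathbb E\big[(f^\top g_\pi)(f'^\top g'_\pi)\big]=\frac{(f^\top f')(g^\top g')}{n-1},\qquad\text{and hence}\qquad \mathbb E\|H^zg_\pi\|^2\le\frac{p\|g\|^2}{n-1}. \tag{3}$$

### 2.2 An example separating the residual tests from PALMRT

Guan's numerical example uses noise with one enormous entry. A fixed i.i.d. law has the same effect. Let $\nu$ be the law of the hyperbolic sine of a standard Cauchy variable. It has a smooth, symmetric, unimodal density. Call $\varepsilon$ a *spike at $J$* if $\|\varepsilon/\varepsilon_J-e_J\|\le n^{-3}$, where $e_J$ is a standard basis vector.

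**Lemma 2.1.** *If the $\varepsilon_i$ are i.i.d. from $\nu$, then $J=\arg\max_i|\varepsilon_i|$ is uniform on $[n]$, and $\varepsilon$ is a spike at $J$ with probability tending to one.*

**Example 2.2.** Let $n^{1/3}\le m=o(\sqrt n)$ and $M=\lfloor n^{5/6}\rfloor$. Split the rows into sets $I_1,I_2,I_3,I_4$ of sizes $m,m,M$ and $N=n-2m-M$. Take a binary treatment and one covariate,

$$x=\mathbf 1_{I_1},\qquad z=\mathbf 1_{I_2}-\frac{3m}{M}\mathbf 1_{I_3}+\frac{2m}{N}\mathbf 1_{I_4}.$$

The covariate is orthogonal to $x$ and $\mathbf 1$, and $h=(1+o(1))/m\to0$. Under $H_0$ with noise from $\nu$, each residual test has $D\to0$ in probability. It therefore returns the smallest possible p-value with probability tending to one.

Both statements are proved in the Appendix.

## 3 The type I error of PALMRT

Let $U$ be uniform on $[0,1]$. A law on $[0,1]$ is *sub-uniform* if its integral of every continuous convex function $\psi$ is at most $\mathbb E\psi(U)$.

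**Theorem 3.1.**

*(a) Under $H_0$ and Assumption 1.1, the ideal p-value of PALMRT has a sub-uniform law, for every design.*

*(b) For every sub-uniform law $\mu$ there are designs with $p=1$ and $h=(3+o(1))/n$ on which, under $H_0$ with i.i.d. noise from $\nu$, the law of $D$ converges weakly to $\mu$ and the probability of a tie tends to zero.*

Every design of rank three has $h\ge3/n$, so these designs are asymptotically as balanced as possible.

**Theorem 3.2.** *Under $H_0$ and Assumption 1.1, PALMRT with the coin rule has size at most $s_{\rm P}$ for every $n$ and every design. There are designs as in Theorem 3.1(b) on which, with noise from $\nu$, its size tends to $s_{\rm P}$ under either tie rule.*

For $B=2000$, the value used in Guan's simulations, $s_{\rm P}$ is approximately $0.080$, $0.013$ and $0.0010$ at $\alpha=0.05$, $0.01$ and $0.001$. At the smallest of these levels, the coin rule needs almost no correction.

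*Proof sketch.* When the noise is a spike at $J$, PALMRT compares row $J$ of the design with a random row. We choose a design in which the values $|x_i|$ differ only at order $n^{-1/2}$. Augmentation perturbs each comparison by a nearly Gaussian variable of the same order. The rows then play a tournament that follows Thurstone's model of paired comparisons, and this model can approximate every admissible distribution of scores. Theorem 3.2 follows by maximizing (2) over sub-uniform laws. The full proofs are in Section 5.

Part (a) is a continuous form of Landau's (1953) inequality for tournaments, which also underlies Guan's proof. The link between convex order and a factor 2 is due to Rüschendorf (1982) and Meng (1994). Rubin-Delanchy and Lawson (2014) proved an analogue of (b) for posterior predictive p-values. The new point here is that least squares with one covariate and uniform permutations produces all these laws.

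The half rule reduces Monte Carlo variance when ties are frequent, and this changes the worst case. We determine it to second order.

**Proposition 3.3.** *Fix $\alpha<1/2$. As $B\to\infty$, the supremum of the size of PALMRT over all $n$, all designs and all exchangeable noise is*

$$2\alpha-(2+o(1))\sqrt{\frac{v\log B}{B}},$$

*where $v=\alpha(1-\alpha)$ for the coin rule and $v=\alpha(\frac12-\alpha)$ for the half rule.*

Guan's confidence interval is the closed convex hull of the accepted values of $\beta$. Taking the hull does not remove the loss.

**Corollary 3.4.** *For every $\delta>0$ there are designs with $p=1$ and $h=(3+o(1))/n$ on which, with noise from $\nu$, the limiting coverage of this interval is below $1-s_{\rm P}+\delta$.*

## 4 The type I error of the classical tests

Define

$$\Lambda=nh\|u\|_\infty^2 .$$

Since $1/n\le\|u\|_\infty^2\le h$, we have $1/n\le\Lambda\le nh^2$. From here on, $C$ denotes a universal constant whose value may change from line to line.

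**Theorem 4.1.** *Under $H_0$ and Assumption 1.1, each residual test satisfies, for every design,*

$$\mathbb P(D\le t)\le2t+C\Lambda^{1/8}\qquad\text{for all }t\ge0 .$$

*Its size is therefore at most $s_{\rm R}+C\Lambda^{1/8}$.*

No moment or continuity condition is imposed on the noise. The remainder vanishes if $h=o(n^{-1/2})$. It also vanishes if $\|u\|_\infty^2=O(1/n)$ and $h\to0$, which allows any $p=o(n)$.

**Theorem 4.2.** *Assume $H_0$ with i.i.d. noise from $\nu$, and let $h_n\in(0,1]$.*

*(a) For each residual test and each $\delta>0$, there are designs with fixed $p$ and $h=O(1/n)$ on which the limiting size exceeds $s_{\rm R}-\delta$. For FLtest and Kennedy-test one can take $p=1$.*

*(b) If $\sqrt n\,h_n\to\infty$, there are designs with $p=1$ and $h\le h_n$ for large $n$ on which $D\to0$ in probability for all three residual tests.*

*(c) If $nh_n\to\infty$, there are designs with $p=1$ and $h\le h_n$ for large $n$ on which $D\to0$ in probability for PERMtest.*

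Theorems 3.2, 4.1 and 4.2 together give Table 1.

*Proof sketch of Theorem 4.1.* The numerator of a permuted statistic is the one an oracle would compute from the true noise, minus an error due to fitting. The oracle distribution may have atoms or tight clusters, so it is not enough to show that this error is small. We show that its sign is nearly a fair coin, even given that the oracle statistic is extreme. About half of the oracle's exceedances therefore survive. The full proof is in Section 6.

## 5 Proofs of Theorems 3.1 and 3.2

### 5.1 Layered designs

Fix integers $K,p\ge1$, a vector $\gamma\in\mathbb R^K$, and weights $w_1,\dots,w_K>0$ with $K^{-1}\sum_\kappa w_\kappa^2=p$. For each $(\kappa,s,t,l)\in[K]\times\{\pm1\}^2\times[p]$, take $\lfloor n/(4Kp)\rfloor$ rows with

$$x_i=s(1+\gamma_\kappa/\sqrt n),\qquad z_i=t\,w_\kappa e_l\in\mathbb R^p .$$

We say that such a row lies in layer $\kappa$ and has sign $s_i=s$. The $O(1)$ remaining rows have $x_i=0$ and $z_i=0$.

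Let $\tilde Z$ have rows $z_i^\top$. The vectors $\mathbf 1$, $x$ and the columns of $\tilde Z$ are mutually orthogonal. Moreover $\|x\|^2=n+O(\sqrt n)$, and $\tilde Z^\top\tilde Z=n_0I$ with $n_0=n-O(1)$. Hence $h=(2+\max_\kappa w_\kappa^2+o(1))/n$.

**Proposition 5.1.** *On this design, along any sequence of spikes at rows of layer $\kappa$, the probability of a tie tends to zero and*

$$D\to d_\kappa:=\frac1K\sum_{\lambda=1}^K\Phi\Big(\frac{\gamma_\lambda-\gamma_\kappa}{v_{\kappa\lambda}}\Big).$$

*Here $v_{\kappa\lambda}^2$ equals $w_\kappa^2+w_\lambda^2$ for PALMRT, $w_\kappa^2$ for FLtest and Kennedy-test, and $w_\kappa^2+1$ for Braak-test. With noise from $\nu$, the null law of $D$ therefore converges to the empirical law of $d_1,\dots,d_K$.*

*Proof.* Put

$$(A,A',A'')=n^{-1/2}\big(\tilde Z_\pi^\top x,\ \tilde Z^\top x_\pi,\ x^\top x_\pi\big).$$

By (3), its covariance matrix tends to the identity. The design entries are bounded, so Hoeffding's (1951) combinatorial central limit theorem and the Cramér–Wold device give the limit $N(0,I_{2p+1})$.

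The same limit holds given any value of $\pi(J)$, or of $\pi^{-1}(J)$. Indeed, the conditioned permutation can be obtained from a uniform one by one transposition, which changes the vector by $O(n^{-1/2})$.

Suppose first that $\varepsilon=e_J$.

*PALMRT.* Let $P=I-H^{zz_\pi}$. When $Px$ and $Px_\pi$ are nonzero, the score is determined by the sign of

$$\frac{|(Px_\pi)^\top\varepsilon|}{\|Px_\pi\|}-\frac{|(Px)^\top\varepsilon|}{\|Px\|}, \tag{4}$$

and equals 1 when (4) is positive.

By (3), the Gram matrix of $(\tilde Z,\tilde Z_\pi)$ is $n(I+O_P(n^{-1/2}))$. The inner products of these columns with $x$ are $(0,\sqrt nA)$, and with $x_\pi$ they are $(\sqrt nA',0)$. Writing $j=\pi(J)$, we get

$$(Px)_J=x_J-\frac{z_j^\top A}{\sqrt n}+O_P(n^{-1}),\qquad (Px_\pi)_J=x_j-\frac{z_J^\top A'}{\sqrt n}+O_P(n^{-1}). \tag{5}$$

Both $\|Px\|^2$ and $\|Px_\pi\|^2$ equal $\|x\|^2-O_P(1)$. If $j$ lies in layer $\lambda$, then $\sqrt n\|x\|$ times (4) is

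$$\gamma_\lambda-\gamma_\kappa-s_jz_J^\top A'+s_Jz_j^\top A+o_P(1).$$

This converges in law to $N(\gamma_\lambda-\gamma_\kappa,\,w_\kappa^2+w_\lambda^2)$. Averaging over $j$ gives the claim.

*Residual tests.* Here $r=e_J-\mathbf 1/n-\tilde Zz_J/n_0$ and $r^\circ=r-x_Jx/\|x\|^2$. With $j=\pi^{-1}(J)$, we have $x^\top r=x_J$ and

$$x^\top r_\pi=x_j-\frac{z_J^\top A}{\sqrt n}+O_P(n^{-1}),\qquad x^\top r^\circ_\pi=x_j-\frac{z_J^\top A+s_JA''}{\sqrt n}+O_P(n^{-1}).$$

Since $h=O(1/n)$, (3) shows that the denominators of $\rho$ and $\rho_\pi$ are $1+O_P(n^{-1})$. Given that $j$ lies in layer $\lambda$, the variable $\sqrt n\|x\|(\rho_\pi-\rho)$ thus converges to $N(\gamma_\lambda-\gamma_\kappa,v_{\kappa\lambda}^2)$.

Finally, replacing $e_J$ by a normalized spike changes (4) and $\rho_\pi-\rho$ by $O_P(n^{-3})$, which does not affect these limits. The last assertion follows from Lemma 2.1. ∎

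The next fact belongs to the classical theory of paired comparisons (Joe, 1988; see also Aldous and Kolesnik, 2022). We include a proof.

**Proposition 5.2.** *Suppose that $\sum_\kappa d_\kappa=K/2$, and that $\sum_{\kappa\in S}d_\kappa>|S|^2/(2K)$ for every nonempty proper subset $S$ of $[K]$. Then there is $\vartheta\in\mathbb R^K$ with $d_\kappa=K^{-1}\sum_\lambda\Phi(\vartheta_\kappa-\vartheta_\lambda)$ for all $\kappa$.*

*Proof.* Let $\mathcal N$ be standard normal. The required equations say that $\vartheta$ is a critical point of

$$\Xi(\vartheta)=\frac1{2K}\sum_{\kappa,\lambda}\mathbb E\max(\vartheta_\kappa+\mathcal N,\vartheta_\lambda)-\sum_\kappa d_\kappa\vartheta_\kappa .$$

This function is unchanged by adding a constant to all coordinates, so assume $\min\vartheta=0$. Put $S_t=\{\kappa:\vartheta_\kappa\le t\}$. By Jensen's inequality,

$$\Xi(\vartheta)\ge\frac1{2K}\sum_{\kappa,\lambda}\max(\vartheta_\kappa,\vartheta_\lambda)-\sum_\kappa d_\kappa\vartheta_\kappa=\int_0^{\max\vartheta}\Big(\sum_{\kappa\in S_t}d_\kappa-\frac{|S_t|^2}{2K}\Big)dt .$$

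The integrand is bounded below by a positive constant. Hence $\Xi\to\infty$ as $\max\vartheta\to\infty$, and $\Xi$ attains its minimum. ∎

### 5.2 Proof of Theorem 3.1

(a) Condition on $\varepsilon$. For permutations $\sigma,\tau$, let $\Omega(\sigma,\tau)$ be $1$, $\frac12$ or $0$ according as $\|(I-H^{x_\tau z_\sigma z_\tau})\varepsilon\|$ is less than, equal to or greater than $\|(I-H^{x_\sigma z_\sigma z_\tau})\varepsilon\|$. Then $\Omega(\sigma,\tau)+\Omega(\tau,\sigma)=1$.

Permuting the rows of the noise and of all regressors together preserves these norms. By exchangeability, $D$ therefore has the same unconditional law as $D_\sigma=\mathbb E_\tau\Omega(\sigma,\tau)$ with $\sigma$ uniform.

For a set $S$ of permutations of probability $a$,

$$\mathbb E_\sigma[D_\sigma1_S(\sigma)]\ge\mathbb E_{\sigma,\tau}[\Omega(\sigma,\tau)1_S(\sigma)1_S(\tau)]=a^2/2,$$

with equality when $a=1$. Taking $S=\{D_\sigma<t\}$ gives $\mathbb E_\sigma(t-D_\sigma)_+\le ta-a^2/2\le t^2/2$. Thus

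$$\mathbb ED=\tfrac12,\qquad \mathbb E(t-D)_+\le t^2/2=\mathbb E(t-U)_+\quad(0\le t\le1). \tag{6}$$

These conditions characterize sub-uniform laws.

(b) The quantile function $q$ of $\mu$ satisfies $\int_0^aq\ge a^2/2$, with equality at $a=1$. For $K\ge2$ set

$$d_\kappa=(K-1)\int_{(\kappa-1)/K}^{\kappa/K}q\;+\frac1{2K}.$$

These numbers satisfy the hypotheses of Proposition 5.2, and their empirical law tends to $\mu$ as $K\to\infty$.

Apply Proposition 5.1 with $p=1$, $w_\kappa=1$ and $\gamma=-\sqrt2\,\vartheta$. For fixed $K$, the law of $D$ converges to that empirical law, ties disappear, and $nh\to3$. Letting $K$ grow slowly enough with $n$ proves (b). ∎

### 5.3 Proof of Theorem 3.2

By (2), Theorem 3.1 and the continuity of $G$, it suffices to show that $s_{\rm P}$ is the maximum of $\int G\,d\mu$ over sub-uniform $\mu$. We use the convex-majorant argument familiar from Bayesian persuasion (Dworczak and Martini, 2019).

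The variable equal to $a/2$ on $\{U\le a\}$, and to $U$ elsewhere, is a conditional expectation of $U$. Its law is sub-uniform, so the maximum is at least $s_{\rm P}$.

For the reverse inequality, if $k=1$ then $G$ is convex and $\int G\,d\mu\le\int_0^1G\le s_{\rm P}$. Let $k\ge2$. Since $-G'(d)$ is proportional to $d^{k-1}(1-d)^{B-k}$, the function $G$ is strictly concave on $[0,d_0]$ and convex on $[d_0,1]$, where $d_0=(k-1)/(B-1)<1/2$.

Let $T_c$ be the tangent line to $G$ at $c$. The difference $T_c(2c)-G(2c)$ is positive at $c=d_0/2$ and nonpositive at $c=d_0$. Choose a zero $c\in(d_0/2,d_0]$ and put $a=2c$.

On $[0,d_0]$, concavity gives $T_c\ge G$. On $[d_0,a]$, the function $G-T_c$ is convex, nonpositive at $d_0$ and zero at $a$. Hence $T_c\ge G$ there too, and $G'(a)\ge T_c'$.

The function $\psi$ equal to $T_c$ on $[0,a]$ and to $G$ on $[a,1]$ is therefore a convex majorant of $G$. For every sub-uniform $\mu$,

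$$\int G\,d\mu\le\int_0^1\psi=aG(a/2)+\int_a^1G\le s_{\rm P}.\qquad∎$$

## 6 Proof of Theorem 4.1

Let $X=u_\tau$ with $\tau$ uniform. For a function $F$ of $\tau$, write $\Delta_{ij}F(\tau)=F(\tau\circ(i\,j))-F(\tau)$. This is the change caused by swapping $X_i$ and $X_j$. Sums over $i,j$ run over all of $[n]^2$. A *halfspace* is a function $F=1\{\zeta^\top X\ge c\}$ with $\zeta\in\mathbb R^n$ and $c\in\mathbb R$.

### 6.1 Smoothing a halfspace

We use the following theorem of Peres (2004). Take a uniform point of $\{\pm1\}^N$ and flip each coordinate independently with probability $\eta\le1/2$. Then any linear threshold function changes its value with probability at most $C\sqrt\eta$.

The next lemma transfers this bound to permutations. Related transfers were given by Wimmer (2010).

**Lemma 6.1.** *For every halfspace $F$ and every $\delta\in(0,1]$, there is a function $F_\delta$ with values in $[0,1]$ such that*

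$$\mathbb EF_\delta=\mathbb EF,\qquad \mathbb E|F-F_\delta|\le C\sqrt\delta,\qquad \sum_{i,j}\mathbb E(\Delta_{ij}F_\delta)^2\le\frac{8n}\delta .$$

*Proof.* Work in $L^2$ of the uniform law on permutations. For a transposition $g=(i\,j)$, the operator $Q_g=-\Delta_{ij}/2$ is an orthogonal projection. Let $Q=\sum_gQ_g$ and $L=Q/n$. The transpositions form a conjugacy class, so $L$ commutes with every $Q_g$.

Set $F_\delta=\exp(-\delta L)F$. This is a Markov operator that preserves the uniform law, so $F_\delta\in[0,1]$ and $\mathbb EF_\delta=\mathbb EF$. Also

$$\sum_{i,j}\mathbb E(\Delta_{ij}F_\delta)^2=8n\langle F_\delta,LF_\delta\rangle\le8n\sup_{\lambda\ge0}\lambda\exp(-2\delta\lambda)\le 8n/\delta .$$

Because $F$ is binary, $\mathbb E|F-F_\delta|=2\langle F,(1-\exp(-\delta L))F\rangle$. It remains to bound this quantity.

Let $M$ be a uniformly random set of $\lfloor n/2\rfloor$ disjoint transpositions, and put $L_M=\sum_{g\in M}Q_g$. Each orbit of the group generated by $M$ is a cube, on which $F$ is a linear threshold function. On each cube, $\exp(-\delta L_M)$ flips the coordinates independently with probability $(1-\exp(-\delta))/2$. Peres's theorem gives

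$$\langle F,(1-\exp(-\delta L_M))F\rangle\le C\sqrt\delta . \tag{7}$$

A given transposition lies in $M$ with probability $p_1\in[1/n,4/(3n)]$. Two given disjoint transpositions both lie in $M$ with probability $p_2\le6/n^2$. Summing over ordered disjoint pairs,

$$\sum_{g\cap g'=\emptyset}Q_gQ_{g'}=Q^2+Q-\sum_{i=1}^n\Big(\sum_{g\ni i}Q_g\Big)^2\preceq Q^2+Q .$$

Consequently

$$\mathbb E_ML_M\succeq L,\qquad \mathbb E_ML_M^2\preceq p_1Q+p_2(Q^2+Q)\preceq3L+6L^2 .$$

Let $F^\lambda$ be the component of $F$ in the eigenspace of $L$ with eigenvalue $\lambda>0$, and put $s=\min(\delta,1/\lambda)/9$. For $t\ge0$ we have $1-\exp(-\delta t)\ge st-s^2t^2/2$. Since $s(3+6\lambda)\le1$,

$$\mathbb E_M\langle F^\lambda,(1-\exp(-\delta L_M))F^\lambda\rangle\ge\frac{s\lambda}2\|F^\lambda\|^2\ge\frac{1-\exp(-\delta\lambda)}{18}\|F^\lambda\|^2 .$$

Each $L_M$ preserves the eigenspaces of $L$. Summing over $\lambda$ and using (7) completes the proof. ∎

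### 6.2 The sign of the fitting error

Let $V$ be the range of $H^{xz}-\mathbf 1\mathbf 1^\top/n$. Its dimension is at most $nh$. Each unit vector $a\in V$ satisfies $a\perp\mathbf 1$ and $\|a\|_\infty^2\le h$.

**Proposition 6.2.** *Let $F$ be a halfspace and suppose $\Lambda\le1$. For a permutation matrix $\Sigma$, put*

$$R(\Sigma)=\sup_{a\in\Sigma^\top V}\Big(\tfrac12\mathbb EF-\mathbb P(F=1,\ a^\top X\le0)\Big)_+ .$$

*If $\Sigma$ is uniform, then $\mathbb ER(\Sigma)\le C\Lambda^{1/4}$.*

The supremum is needed because the fitted direction will depend on $\Sigma$.

*Proof.* We use Stein's method of exchangeable pairs, with $F_\delta$ as a weight. It suffices to consider unit vectors $a\in\Sigma^\top V$. Put $W=\sqrt{n-1}\,a^\top X$, so that $\mathbb EW^2=1$ by (3). Then

$$\Delta_{ij}W=-\sqrt{n-1}\,(a_i-a_j)(X_i-X_j),\qquad|\Delta_{ij}W|\le4\sqrt\Lambda,\qquad\sum_{i,j}\Delta_{ij}W=-2nW .$$

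Each swap preserves the law of $\tau$. Hence, for every function $\Psi$ of $\tau$,

$$\mathbb E[W\Psi]=\frac1{4n}\sum_{i,j}\mathbb E[\Delta_{ij}W\,\Delta_{ij}\Psi]. \tag{8}$$

*Step 1: the quadratic variation.* Let $\Gamma=(4n)^{-1}\sum_{i,j}(\Delta_{ij}W)^2$. By (8), $\mathbb E\Gamma=1$. Expanding the squares gives

$$\Gamma-1=\frac{n-1}2\Big(\sum_ia_i^2X_i^2-\frac1n\Big)+\frac{W^2-1}n .$$

The sum $\sum_ia_i^2X_i^2$ has mean $1/n$. By (3), its variance is at most $h\|u\|_\infty^2/(n-1)$. Therefore $\mathbb E|\Gamma-1|\le\sqrt\Lambda/2+2/n\le3\sqrt\Lambda$.

*Step 2: Stein's equation.* For $b\in(0,1]$, let $\varphi$ equal 1 on $(-\infty,-b]$, equal 0 on $[0,\infty)$, and be linear in between. Its standard normal mean $\bar\varphi$ is at least $\frac12-b$.

The equation $f'(w)-wf(w)=\varphi(w)-\bar\varphi$ has a solution with $\|f\|_\infty\le2$, $\|f'\|_\infty\le2$ and $\|f''\|_\infty\le2/b$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). Apply (8) to $\Psi=F_\delta f(W)$, for which

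$$\Delta_{ij}\Psi=F_\delta\,\Delta_{ij}f(W)+f(W+\Delta_{ij}W)\,\Delta_{ij}F_\delta .$$

By Taylor's theorem, the first term contributes $\mathbb E[F_\delta f'(W)\Gamma]$ to (8), up to an error of at most $\frac12\|f''\|_\infty\cdot4\sqrt\Lambda\,\mathbb E\Gamma\le4\sqrt\Lambda/b$.

The product $\Delta_{ij}W\Delta_{ij}F_\delta$ is invariant under the swap. Inside the expectation, we may thus replace $f(W+\Delta_{ij}W)$ by $f(W)$ in the second term. That term then contributes $-\frac12\sqrt{n-1}\,\mathbb E[f(W)\,a^\top\xi]$, where

$$\xi_i=\frac1n\sum_j(X_i-X_j)\Delta_{ij}F_\delta .$$

The vector $\xi$ is orthogonal to $\mathbf 1$ and depends on neither $a$ nor $\Sigma$. Writing $P_\Sigma$ for the projection onto $\Sigma^\top V$, we obtain

$$\big|\mathbb E[F_\delta(\varphi(W)-\bar\varphi)]\big|\le6\sqrt\Lambda+\frac{4\sqrt\Lambda}b+\sqrt{n-1}\;\mathbb E\|P_\Sigma\xi\|. \tag{9}$$

The right side does not depend on $a$.

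*Step 3: averaging over $\Sigma$.* By the Cauchy–Schwarz inequality and Lemma 6.1,

$$\mathbb E\|\xi\|^2\le\frac{4\|u\|_\infty^2}n\sum_{i,j}\mathbb E(\Delta_{ij}F_\delta)^2\le\frac{32\|u\|_\infty^2}\delta .$$

By (3), $\mathbb E_\Sigma\|P_\Sigma\xi\|^2\le nh\|\xi\|^2/(n-1)$. The last term of (9) therefore has average at most $\sqrt{32\Lambda/\delta}$.

Since $\mathbb P(F=1,W\le0)\ge\mathbb E[F_\delta\varphi(W)]-\mathbb E|F-F_\delta|$, it follows that

$$\mathbb ER(\Sigma)\le C\Big(\sqrt\delta+b+\frac{\sqrt\Lambda}b+\sqrt{\Lambda/\delta}\Big).$$

Take $b=\Lambda^{1/4}$ and $\delta=\Lambda^{1/2}$. ∎

### 6.3 Completion of the proof

We may assume $\Lambda\le1$. Conditionally on the unordered noise values, $\varepsilon$ has the law of $\Sigma\zeta$, with $\zeta$ fixed and $\Sigma$ a uniform permutation matrix. Let $r^*=(I-H^*)\varepsilon$ be the residual that the test permutes, so that $H^*$ is $H^z$ or $H^{xz}$.

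For each residual test, the denominator of $\rho_\pi$ is at most $\|r\|$, and it vanishes only if the numerator does. With $S=u^\top r=u^\top\Sigma\zeta$, this gives

$$D\ge\mathbb P_\pi(|u^\top r_\pi^*|\ge|S|).$$

Write $r_\pi^*=\Pi r^*$ and $X=\Sigma^\top\Pi^\top u$. Then $X$ is a uniform rearrangement of $u$, independent of $\Sigma$, and

$$u^\top r_\pi^*=\zeta^\top X-a^\top X,\qquad a=\Sigma^\top(H^*-\mathbf 1\mathbf 1^\top/n)\Sigma\zeta\in\Sigma^\top V .$$

Moreover, $S$ and $\zeta^\top X$ have the same law.

Let $\eta=\Lambda^{1/8}$. The claim is trivial unless $2t+2\eta<1$. In that case choose $c\ge0$ with

$$\mathbb P(|S|>c)\le2t+2\eta\le\mathbb P(|S|\ge c).$$

Let $R_\pm$ be the quantities of Proposition 6.2 for the halfspaces $\{\pm\zeta^\top X\ge c\}$. Suppose $|S|\le c$. If $c=0$, then $D=1$. If $c>0$, then

$$D\ge\mathbb P_X(\zeta^\top X\ge c,\ a^\top X\le0)+\mathbb P_X(\zeta^\top X\le-c,\ a^\top X\ge0)\ge t+\eta-R_+-R_- .$$

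By Markov's inequality,

$$\mathbb P(D\le t)\le\mathbb P(|S|>c)+\mathbb P(R_++R_-\ge\eta)\le2t+2\eta+C\Lambda^{1/4}/\eta .$$

This proves the first assertion. For the second, (2) gives the size as

$$\int_0^1\mathbb P(D\le t)\,(-G'(t))\,dt\le\int_0^1\min(2t,1)\,(-G'(t))\,dt+C\Lambda^{1/8}=s_{\rm R}+C\Lambda^{1/8}.\qquad∎$$

## 7 Discussions

Our results identify two gains from permutation augmentation. It protects against leverage above $n^{-1/2}$, where the residual tests can fail completely. With the coin rule and finite $B$, it also lowers the limiting worst case on balanced designs from $s_{\rm R}$ to $s_{\rm P}$.

Formula (1) can be used for calibration. Take the largest $k\le B/2$ for which $s_{\rm P}$ is at most the desired level. The resulting coin-rule test is valid, and no larger $k$ is valid over all sample sizes, designs and exchangeable laws.

The results have limits. The main examples use very heavy tails and large $n$, so they are consistent with the good behaviour seen in simulations. The constant and exponent in Theorem 4.1 are not optimized, and that bound is not meant for numerical use in small samples. We have not determined the worst case of the residual tests when $\sqrt n\,h_n$ tends to a positive constant, or the exact finite-$B$ worst case of PALMRT under the half rule.

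## Appendix A Proofs

### A.1 Proof of Lemma 2.1

Uniformity of $J$ follows from symmetry. Write $|\varepsilon_i|=\sinh Y_i$, where the $Y_i$ are absolute values of standard Cauchy variables. With probability tending to one, $Y_J>2n^{4/5}$.

The density of $Y_i$ at $t$ is at most $t^{-2}$. The probability that two of the $Y_i$ exceed $n^{4/5}$ and lie within $4\log n$ of each other is thus at most

$$n^2\cdot n^{-4/5}\cdot8n^{-8/5}\log n\to0 .$$

So, with probability tending to one, $Y_i\le Y_J-4\log n$ for all $i\ne J$. Since $\sinh a/\sinh b\le\exp(a-b)$ for $0\le a<b$, we get $|\varepsilon_i/\varepsilon_J|\le n^{-4}$ for all $i\neq J$. ∎

### A.2 Proof of Example 2.2

Let $\eta=m/n$ and $\tilde x=x-\eta\mathbf 1$. Then $u=\tilde x/\|\tilde x\|$, and both $\|\tilde x\|^2$ and $\|z\|^2$ equal $(1+o(1))m$.

By Lemma 2.1, it suffices to treat spikes at rows $J\in I_4$. First let $\varepsilon=e_J$. Then $z_J=(2+o(1))\eta$ and

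$$r=e_J-\frac{\mathbf 1}n-\frac{z_J}{\|z\|^2}z,\qquad r^\circ=r+\frac{\eta}{\|\tilde x\|^2}\tilde x,\qquad\tilde x^\top r=-\eta .$$

Each of the following events has probability tending to one.

1. $\pi^{-1}(J)\notin I_1$.
2. $\pi(I_1)$ misses $I_1\cup I_2$, because $m^2/n\to0$.
3. $|\pi(I_1)\cap I_3|=(1+o(1))mM/n$, by Chebyshev's inequality, because $mM/n\to\infty$.

On these events,

$$\tilde x^\top z_\pi=\sum_{i\in I_1}z_{\pi(i)}=(-3+2+o(1))m\eta,\qquad\tilde x^\top\tilde x_\pi=-m\eta .$$

It follows that

$$\tilde x^\top r_\pi=-\eta+(2+o(1))\eta^2,\qquad\tilde x^\top r^\circ_\pi=-\eta+(1+o(1))\eta^2 .$$

Since $H_{JJ}^{xz}=O(1/n)$, (3) shows that all denominators are $1+O_P(1/n)$, and $1/n=o(\eta)$. Hence $\rho_\pi/\rho\le1-(1+o_P(1))\eta$ for all three tests.

The margin $\rho\eta=\eta^2/\|\tilde x\|$ is at least $n^{-2}$. Passing from $e_J$ to a normalized spike changes the statistics by only $O_P(n^{-3})$. Therefore $D\to0$. ∎

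### A.3 Proof of Theorem 4.2

(a) Use a layered design with $\gamma_\kappa=-cR^{2\kappa}$ and $w_\kappa=cR^{2\kappa+1}$, where $R>1$. For FLtest and Kennedy-test, choose $c>0$ so that $K^{-1}\sum w_\kappa^2=1$. For Braak-test, choose $c\ge1$ so that this average is an integer. In each case $w_\kappa\le v_{\kappa\lambda}\le\sqrt2w_\kappa$.

For $\lambda\le\kappa$, the ratio $(\gamma_\lambda-\gamma_\kappa)/v_{\kappa\lambda}$ lies in $[0,1/R]$. For $\lambda>\kappa$, it is at most $-(R^2-1)/(\sqrt2R)$. Thus $d_\kappa\to\kappa/(2K)$ as $R\to\infty$.

By Proposition 5.1 and (2), the limiting size is $K^{-1}\sum_\kappa G(d_\kappa)$. Letting $R\to\infty$ and then $K\to\infty$ brings this arbitrarily close to $s_{\rm R}$.

(b) Use Example 2.2 with $m=\max(\lceil2/h_n\rceil,\lceil n^{1/3}\rceil)$.

(c) Let $m=\lceil1/h_n\rceil=o(n)$. Let $z_i$ be $1$ for $i\le2m$, be $-1$ for $2m<i\le4m$, and be $0$ otherwise. Let $v_i=(-1)^i$, except that $v_n=0$ if $n$ is odd. Put $x=z+v/n$.

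The vectors $\mathbf 1,z,v$ are orthogonal. Hence $u=v/\|v\|$, and $h\le3/n+1/(4m)\le h_n$ for large $n$.

Let $\varepsilon=e_J$ with $4m<J<n$. Then $r=e_J-\mathbf 1/n$ and $\rho\ge n^{-1/2}$. With probability at least $1-4m/n$, we have $|x_\pi^\top r|=|x_{\pi(J)}|\le1/n$. By (3), $\|(I-H^z)x_\pi\|=(1-o_P(1))\|x\|$, and $\|x\|\ge2$.

So $\rho_\pi\le1/n$ with probability tending to one. Passing to a normalized spike changes the statistics by $O(n^{-3})$, and Lemma 2.1 completes the proof. ∎

### A.4 Proof of Proposition 3.3

Put $\kappa_B=\sqrt{v\log B/B}$. Given $y$, the scores are i.i.d. with mean $D=d$. Their variance is $d(1-d)$ under the coin rule. Under the half rule it is at least $d(\frac12-d)$, because $\omega^2\ge\omega/2$. Rejection requires $\sum_b\omega_b\le\alpha B$.

*Upper bound.* Fix $\chi\in(0,1)$. Set $c=\alpha-\chi\kappa_B$ and $\psi(d)=(2-d/c)_++1/B$. For large $B$, the conditional rejection probability is at most $\psi(d)$, as the following three cases show.

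- If $d\le c$, then $\psi(d)\ge1$.
- If $d\ge\alpha+\sqrt{\log B/B}$, Hoeffding's inequality bounds the rejection probability by $B^{-2}$.
- In between, $\psi(d)\ge1-O(\kappa_B)$ and the variance is at least $v-o(1)$. By the Berry–Esseen theorem, the acceptance probability is at least $\Phi(-(\chi+o(1))\sqrt{\log B})-O(B^{-1/2})$. This equals $B^{-\chi^2/2+o(1)}$, which is of larger order than $\kappa_B$.

By (6), the size is at most $\mathbb E\psi(D)\le2c+1/B$. Now let $\chi\uparrow1$.

*Lower bound.* Fix $\chi>1$ and let $c=\lfloor B(\alpha-\chi\kappa_B)\rfloor/B$. For the coin rule, Theorem 3.2 and the Berry–Esseen theorem give a supremum of at least $2cG(c)=2c-O(B^{-1/2})$.

For the half rule, take $n=B$, $Z=\mathbf 1$ and $x=e_1$. Let $\varepsilon$ be a uniform rearrangement of a vector with $cn$ entries $1$, $cn$ entries $-1$, and zeros elsewhere. PALMRT then compares $|\varepsilon_1|$ with $|\varepsilon_j|$ for a uniform index $j$.

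With probability $2c$ we have $|\varepsilon_1|=1$, and in that case $2\sum_b\omega_b\sim\mathrm{Bin}(B,2c)$. By the Berry–Esseen theorem, the test then rejects with probability $1-O(B^{-1/2})$. Letting $\chi\downarrow1$ completes the proof for both rules. ∎

### A.5 Proof of Corollary 3.4

By Sections 5.2 and 5.3, there is a layered design with fixed $K$, $p=1$ and $w_\kappa=1$ whose limiting size exceeds $s_{\rm P}-\delta$. By equivariance, take the true coefficient to be zero and $y$ to be a normalized spike at a row $J$ in one of the layers.

When the value $\beta$ is tested, the score of $\pi$ is determined by the sign of the convex function

$$q_\pi(\beta)=\|(I-H^{x_\pi zz_\pi})(y-x\beta)\|^2-\|(I-H^{xzz_\pi})y\|^2 .$$

Let $\beta^*=x_J/\|x\|^2$. By (5) and $x_\pi^\top Px=O_P(\sqrt n)$,

$$(Px)^\top(y-x\beta^*)=o_P(1),\qquad|(Px_\pi)^\top(y-x\beta^*)|=1+o_P(1).$$

With probability tending to one, all $B$ functions $q_{\pi_b}$ are therefore negative at $\beta^*$. By Proposition 5.1, they are also nonzero at $0$ with probability tending to one.

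On this event, convexity makes every score nonincreasing as $\beta$ moves away from $\beta^*$. The accepted set is then an interval, and the p-value is constant near $0$. Its closed hull misses $0$ exactly when the test rejects $0$, so the limiting miscoverage equals the limiting size. ∎
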